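# DGE: Near-Bayes Label Aggregation for Dependent Annotators on Sparse Random Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Label aggregation with few labels per annotator is usually analyzed by treating the reliable annotators as independent. Methods that model dependence instead need annotators to meet many times. We remove both requirements for i.i.d. items assigned to uniformly random panels of fixed size $r\ge2$, with a fixed number of classes. Our benchmark is the Bayes rule that knows the entire joint law of the crowd.

**DGE** (Disagreement Graph Embedding) uses a graph built from $\ell$ labels per annotator, in a pool of any size $M\ge\ell^r$, and a calibration set whose size does not depend on $M$. For an arbitrary crowd, gold labels on the calibration set give excess error $O(\ell^{-1/4})$ in polynomial time.

The same rate holds with **no gold labels** if each calibration item gets one extra annotation, the class prior and the non-spammers' confusion matrices are nondegenerate, and one of two conditions holds:

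- at most $\beta M$ annotators are spammers, everyone depends on at most $\delta M$ non-spammers, and $\beta+r\delta<1/2$;
- there are no spammers, and the pool splits into conditionally independent clusters of size at most $\delta M$, with $\delta<1/2$.

The dependence is otherwise arbitrary and its structure is unknown. Both thresholds are sharp. The rate $\ell^{-1/4}$ is minimax optimal, even if every training item has a gold label.

## 1. Introduction

Annotators copy one another, share shortcuts and consult the same tools. Panels of language-model judges also make correlated errors (Kohli, 2026). Yet the standard model of Dawid and Skene (1979) makes all annotators independent given the true label.

Zhu (2026) argues that the graph of pairwise disagreements should help with two difficulties: correlated groups of annotators, and sparse annotation. The centrality theorem in that paper covers independent annotators with uniform noise, with every pair sharing unboundedly many items. It leaves the motivating question open. *Can a very sparse disagreement graph tell us how to combine dependent annotators?*

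There are three obstacles. With bounded workload, almost all pairs of annotators never meet. The best rule for a panel depends on interactions of every order, and learning these looks like tensor completion, for which known efficient methods need about $M^{3/2}$ observations already at order three (Barak and Moitra, 2016). Finally, without gold labels, shared error must be distinguished from shared truth.

The first two obstacles disappear for every crowd, because a few leading eigenvectors of the pairwise graph approximately carry all the higher-order moments. For the third we determine sharp thresholds.

**Scope of claims.** Items are i.i.d., panels are uniformly random, and reports do not depend on who else is on the panel. The panel size $r$, the number of classes $K$ and the model constants are fixed, and $M\ge\ell^r$. Running times are polynomial under these conventions, with large constants. The label-free results need the nondegeneracy conditions of §3.

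Our contributions are:

1. **Learning panels from pairs** (Theorem 1). For every crowd, the joint law of a random panel can be learned efficiently with a workload independent of $M$. A number of gold labels independent of $M$ then gives near-Bayes error.
2. **Near-Bayes error without gold labels** (Theorem 2). Under either condition in the abstract, $O(\varepsilon^{-4})$ labels per annotator give excess error $\varepsilon$. Every annotator may be strongly dependent on a constant fraction of the pool.
3. **Matching converses** (Theorems 3 and 4). Neither threshold can be raised, the extra annotation is necessary, and the rate is optimal up to a constant.

## 2. Related Work

**Independent annotators.** Karger et al. (2014) obtain guarantees with bounded workload on random assignments. Zhang et al. (2016) and Ibrahim et al. (2019) learn general confusion matrices from low-order moments. These works assume conditional independence.

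**Dependent annotators.** Jaffe et al. (2016) give each cluster one latent binary source. Varma et al. (2019) learn sparse Ising dependence. Chen et al. (2021) correct for limited pairwise dependence by taking medians over triples, a device we borrow. Balasubramanian et al. (2026) use Ising models and show that ignoring dependence can leave a persistent excess error. These methods use parametric models and repeated observations of the same annotators together. We need neither.

**Adversarial annotators.** Kleindessner and Awasthi (2018) tolerate nearly half arbitrary workers on dense assignments, and Ma and Olshevsky (2020) treat sparser graphs of repeatedly observed pairs. Steinhardt et al. (2016) achieve bounded workload using a few trusted ratings. All three assume that the reliable workers are independent. Their adversaries have freedoms that our spammers lack, but their benchmark is not the Bayes rule of a dependent crowd.

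**Tensors and latent variables.** Estimating a subspace and projecting onto it is standard in tensor completion (Montanari and Sun, 2018). Linear or nearly linear sample size was known without an efficient algorithm (Ghadermarzy et al., 2019), or with side information (Yu and Xi, 2022). Our projection bound is a spectral relative of the principle that approximate pairwise independence implies approximate independence of random tuples (Bapst and Coja-Oghlan, 2016). We also use three-view identifiability (Kruskal, 1977; Allman et al., 2009) and the idea of letting an independent view stand in for the label (Steinhardt and Liang, 2016). Here we are not told which views are independent.

## 3. Problem Formulation

**Setup.** Fix $K,r\ge2$. A *crowd* is any law of $(Y,A_1,\dots,A_M)\in[K]^{M+1}$, where $Y$ is the true label and $A_i$ is the label that annotator $i$ would report. Items are independent draws from this law.

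An *$s$-panel* is a tuple of $s$ independent uniform annotators, chosen independently of the item. An annotator drawn twice gives the same report twice. For a tuple $U$, let $P_U$ be the law of $A_U$ and $J_U$ the law of $(Y,A_U)$.

The training data consist of $n$ *pair items*, each labeled by a 2-panel, and $m$ further *calibration items*, each labeled by an $(r+1)$-panel. Put
$$\ell=2n/M,\qquad d=\lceil\sqrt\ell\,\rceil,\qquad m=d^{\,r+2},$$
and assume throughout that $2\le\ell\le M^{1/r}$. Thus $\ell$ is the mean workload from pair items, and $m/n=O(M^{-1/2})$.

**Annotator model.** Write $\pi_y=\mathbb P(Y=y)$ and $C_i(a\mid y)=\mathbb P(A_i=a\mid Y=y)$. Fix $0<\tau\le1/K$. Annotator $i$ is *regular* if
$$\sigma_{\min}(C_i)\ge\tau\quad\text{and}\quad C_i(y\mid y)\ge C_i(a\mid y)+\tau\ \text{ for all }a\ne y.$$
For example, an annotator of *competence* $\theta$ reports $Y$ with probability $\theta$ and otherwise guesses uniformly. Such an annotator is regular when $\theta\ge\tau$.

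A graph on the annotators is a *dependency graph* if $A_U$ and $A_{U'}$ are independent given $Y$ whenever $U,U'$ are disjoint sets with no edge between them. Let $N[U]$ denote $U$ together with its neighbors. The label-free results use one of two assumptions.

**Assumption G$(\beta,\delta)$.** *All $\pi_y\ge\tau$. There are a dependency graph and a set $B$ of at most $\beta M$ "spammers" such that everyone outside $B$ is regular and $|N[i]\setminus B|\le\delta M$ for every $i\in[M]$.*

**Assumption C$(\delta)$.** *All $\pi_y\ge\tau$ and all annotators are regular. The pool is partitioned into clusters of size at most $\delta M$ that are mutually independent given $Y$.*

Spammers may have any confusion matrices, and all of them may collude. The algorithm knows which assumption holds and its constants. It does not know the graph, the spammers or the partition. Note that C$(\delta)$ implies G$(\beta,\delta)$.

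**Goal.** Given a fresh item with $r$-panel $S$ and reports $A_S$, output $\hat Y$ with small *excess error*
$$\mathcal E=\mathbb P(\hat Y\ne Y)-\mathbb E_S\Big[1-\sum_a\max_yJ_S(y,a)\Big].$$
The probability includes the training data and the algorithm's randomness. Implicit constants, and constants called $c$, depend only on $K,r,\tau,\beta,\delta$.

To label an existing data set, split it in two and label each half using the other. Every item then needs $r$ labels, and only $2m$ items need one more.

## 4. Disagreement Graph Embedding (DGE)

### 4.1. The Label-Resolved Graph

Let $x\in\mathbb R^{MK}$ be the unit vector with $x_{(i,a)}=\mathbb I[A_i=a]/\sqrt M$, and put
$$\Sigma=\mathbb E\,xx^\top,\qquad \Sigma_{(i,a),(j,b)}=P_{(i,j)}(a,b)/M.$$
This matrix is positive semidefinite with trace 1. It refines Zhu's disagreement graph by recording which labels were given.

To estimate it, draw $n'\sim\mathrm{Poisson}(n/2)$ and take the first $\min(n,n')$ pair items. Form a simple bipartite graph on two copies of $[M]\times[K]$. Join $(i,a)$ on the left to $(j,b)$ on the right if one of these items has panel $(i,j)$ and reports $(a,b)$. Delete all edges at vertices of degree greater than $\ell$.

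Let $\hat\Sigma$ be $4/\ell$ times the resulting biadjacency matrix. Let $\Gamma$ be the orthogonal projection onto its top $d$ left singular vectors.

### 4.2. From Pairs to Panels

Suppose that calibration item $k$ has annotators $u^k_p$ and reports $a^k_p$. For any $(r+1)$-tuple $U=(u_p)$, define
$$\hat P_U(a)=\frac1m\sum_{k=1}^m\ \prod_{p=1}^{r+1}M\,\Gamma_{(u_p,a_p),(u^k_p,a^k_p)}.\tag{1}$$
The members of $U$ need not have met or appeared in the calibration set.

If the calibration items have gold labels $Y^k$, define for $S=(u_1,\dots,u_r)$
$$\hat J_S(y,a)=\frac1m\sum_{k=1}^m\mathbb I[Y^k=y]\prod_{p=1}^{r}M\,\Gamma_{(u_p,a_p),(u^k_p,a^k_p)}.\tag{2}$$
The rule **DGE-G** outputs $\arg\max_y\hat J_S(y,A_S)$.

### 4.3. Removing the Gold Labels (DGE-U)

We pad the panel with $q$ random annotators and fit a small crowd to the estimates (1). The added annotators give no new labels. The constant $q>r$ is chosen in Appendix A.2.

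Let $V=[r+q]$ be the set of *positions*. Call a law $Q$ of $(Y,A_V)$ *admissible* if all class probabilities are at least $\tau$ and the appropriate condition holds:

- **Under G.** There are a dependency graph on $V$ and a set $B\subseteq V$ such that positions outside $B$ are regular and $|B\cup N[U]|<|V|/2$ whenever $|U|\le r$.
- **Under C.** All positions are regular, and $V$ splits into conditionally independent clusters of size less than $|V|/2$.

**Algorithm 1 (DGE-U).** The input is the training data, a panel $S$ and its reports $A_S$.

1. Compute $\Gamma$. Let $L$ be the least odd integer exceeding $25\ln\ell$.
2. Repeat $L$ times, independently:
   - Put $S$ in the first $r$ positions and a random $q$-panel in the others. Write $i(U)$ for the annotators in positions $U$.
   - Find an admissible $Q$ that minimizes $\max_{|U|=r+1}\|Q(A_U)-\hat P_{i(U)}\|_1$ to within $1/\ell$.
   - Record the marginal $Q(Y,A_{[r]})$.
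3. Let $\tilde J_S$ be the entrywise median of the records. Return $\arg\max_y\tilde J_S(y,A_S)$.

**Complexity.** Training takes one singular value decomposition. We may take $\tau$ rational. The admissible laws then form a fixed compact semialgebraic set of fixed dimension, so each fit takes polynomial time by quantifier elimination (Basu et al., 2006). The size of this optimization problem does not grow with $M$.

## 5. Theoretical Analysis

All statements use the sampling model of §3, including $2\le\ell\le M^{1/r}$. Complete proofs are in Appendix A.

### 5.1. Upper Bounds

**Theorem 1 (Panels from pairs).** *For every crowd and an independent $(r+1)$-panel $U$,*
$$\mathbb E\|\hat P_U-P_U\|_2^2=O(\ell^{-1/2}).$$
*If the calibration items have gold labels, DGE-G has $\mathcal E=O(\ell^{-1/4})$ for every crowd. The constants depend only on $K$ and $r$.*

*Proof sketch.* Since $\Sigma$ has trace 1, removing its top $d$ directions leaves operator norm at most $1/d$. By Cauchy–Schwarz, the remaining directions have little correlation with any product of reports. Every moment tensor of fixed order is therefore close to a tensor with at most $Kd^{r+1}$ free coordinates, which the calibration set estimates.

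**Remark 1.** The barrier for general tensor completion does not apply here. Our tensor is a moment of a random vector whose second moment we can also sample.

**Theorem 2 (Near-Bayes error without gold labels).** *Suppose that G$(\beta,\delta)$ holds with $\beta+r\delta<1/2$, or that C$(\delta)$ holds with $\delta<1/2$. Then DGE-U satisfies*
$$\mathcal E\le\mathbb E\|\tilde J_S-J_S\|_1=O(\ell^{-1/4}).$$

*Proof sketch.* We do not recover the dependence structure. We show that any two admissible explanations of the same reports nearly agree on $J_S$, even if their structures differ.

**Remark 2.** The law $J_S$ includes the error rate of each panel member. Theorem 2 therefore also gives label-free reliability estimates with average error $O(\ell^{-1/4})$, spammers included.

### 5.2. Sharpness

**Theorem 3 (Thresholds).** *Let $\delta>0$. In each case below there is $c>0$ such that, for all sufficiently large $M$, every aggregator without gold labels has $\mathcal E\ge c$ on some crowd of the class.*

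*(a) The class is G$(\beta,\delta)$ with $\beta+r\delta>1/2$. The aggregator may know the law of $(A_1,\dots,A_M)$.*

*(b) The class is C$(\delta)$ with $\delta\ge1/2$, and $M$ is even. The aggregator may know the law of $(A_1,\dots,A_M)$.*

*(c) The class is C$(\delta)$, and no training item has more than $r$ labels. The aggregator may know $P_U$ for every $r$-tuple $U$.*

**Theorem 4 (Optimal rate).** *Let $\delta>0$. There is $c>0$ such that, for all sufficiently large $M$, every aggregator trained on $\ell M$ items, each with an $(r+1)$-panel and a gold label, has $\mathcal E\ge c\,\ell^{-1/4}$ on some crowd satisfying C$(\delta)$.*

For large $M$ we have $n+m\le\ell M$. The minimax excess error is therefore $\Theta(\ell^{-1/4})$ on each class in Theorem 2 with $\delta>0$. Gold labels can improve only the constant.

## 6. Discussion and Limitations

In the crowds used for Theorem 4, all confusion matrices are known in advance. The workload $\varepsilon^{-4}$ is thus needed for learning the dependence alone. Theorem 3 also shows that the shape of the dependence matters. The threshold for clusters is $1/2$ for every panel size, while for overlapping neighborhoods without spammers it is $1/(2r)$.

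**Limitations.** *(i)* We do not cover quality-dependent assignment, drift, or annotators who react to their panel. *(ii)* The constants grow quickly with $K$ and $r$, and we report no experiments. DGE-G is an explicit formula, but the fit in DGE-U is not intended as a practical routine. *(iii)* Item difficulty shared by the whole pool generally violates G and C. It is covered by Theorem 1. *(iv)* The boundary case $\beta+r\delta=1/2$ is not settled.

## 7. Conclusion

On random panels of fixed size, a sparse pairwise graph and a small calibration set suffice to learn dependence of every order within a typical panel. For nondegenerate crowds below the stated thresholds, they also suffice to approach the Bayes error without gold labels, in polynomial time and at the optimal rate.

## Impact Statement

This work is theoretical. Its reliability guarantees are averages over a pool and should not be used to certify or penalize an individual annotator.

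## References

Allman, E., Matias, C., and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

Balasubramanian, K., Podkopaev, A., and Kasiviswanathan, S. P. (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. *arXiv:2601.22336*.

Bapst, V. and Coja-Oghlan, A. (2016). Harnessing the Bethe free energy. *Random Structures & Algorithms*, 49.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*.

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer.

Chen, M., Cohen-Wang, B., Mussmann, S., Sala, F., and Ré, C. (2021). Comparing the value of labeled and unlabeled data in method-of-moments latent variable estimation. In *AISTATS*.

Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28.

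Ghadermarzy, N., Plan, Y., and Yilmaz, Ö. (2019). Near-optimal sample complexity for convex tensor completion. *Information and Inference*, 8.

Ibrahim, S., Fu, X., Kargas, N., and Huang, K. (2019). Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms. In *NeurIPS*.

Jaffe, A., Fetaya, E., Nadler, B., Jiang, T., and Kluger, Y. (2016). Unsupervised ensemble learning with dependent classifiers. In *AISTATS*.

Karger, D., Oh, S., and Shah, D. (2014). Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 62.

Kleindessner, M. and Awasthi, P. (2018). Crowdsourcing with arbitrary adversaries. In *ICML*.

Kohli, G. (2026). Nine judges, two effective votes: Correlated errors undermine LLM evaluation panels. *arXiv:2605.29800*.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 18.

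Le, C., Levina, E., and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51.

Ma, Q. and Olshevsky, A. (2020). Adversarial crowdsourcing through robust rank-one matrix completion. In *NeurIPS*.

Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics*, 71.

Steinhardt, J. and Liang, P. (2016). Unsupervised risk estimation using only conditional independence structure. In *NeurIPS*.

Steinhardt, J., Valiant, G., and Charikar, M. (2016). Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NeurIPS*.

Varma, P., Sala, F., He, A., Ratner, A., and Ré, C. (2019). Learning dependency structures for weak supervision models. In *ICML*.

Yu, C. L. and Xi, X. (2022). Tensor completion with nearly linear samples given weak side information. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 6.

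Zhang, Y., Chen, X., Zhou, D., and Jordan, M. (2016). Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *Journal of Machine Learning Research*, 17.

Zhu, K. (2026). DGN: Disagreement graph networks for learning from multiple annotators. In *Trustworthy AI for Good Workshop, ICML*.

## A. Complete Proofs

### A.1. Proof of Theorem 1

**Roadmap.** We estimate $\Sigma$ in operator norm, bound the bias from projecting a moment tensor, and then bound the variance.

**Step 1: The graph.** We use the following theorem of Le et al. (2017). Let a random graph on $N$ vertices have independent edges, each of probability at most $\Delta/N$. With probability at least $1-1/N$, the following holds. If edges incident to any set of at most $10N/\Delta$ vertices are deleted, leaving maximum degree $\Delta'$, then the new adjacency matrix is within $O(\sqrt\Delta+\sqrt{\Delta'})$ of the original expected adjacency matrix in operator norm.

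Since $\mathbb P(n'>n)\le2/n$, we may analyze the graph built from $n'$ items. The counts of the outcomes $(i,a,j,b)$ are then independent Poisson variables. Their means form the matrix $(\ell/4)\Sigma$, whose entries are at most $\ell/(4M)$. We take $N=2MK$ and $\Delta=K\ell/2$, which allows us to trim $40M/\ell$ vertices.

Each expected degree is at most $\ell/4$, and the degree variances on one side sum to at most $\ell M/4$. By Chebyshev's inequality, the expected number of vertices on that side with degree above $\ell$ is at most $4M/(9\ell)$. Degrees on one side are independent. A second use of Chebyshev's inequality shows that this number exceeds $20M/\ell$ with probability at most $\ell/M$.

A Poisson count of mean $\mu$ gives an edge with probability $1-e^{-\mu}\in[\mu-\mu^2/2,\mu]$. After scaling by $4/\ell$, this discrepancy has operator norm at most $K\ell/(8M)$. Since $M\ge\ell^2$, we conclude that
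$$\eta:=\|\hat\Sigma-\Sigma\|_{\rm op}=O(\ell^{-1/2})$$
with probability $1-O(1/\ell)$.

By Weyl's inequality and $\operatorname{tr}\Sigma=1$,
$$\|(I-\Gamma)\Sigma\|_{\rm op}\le\sigma_{d+1}(\hat\Sigma)+\eta\le1/d+2\eta.$$
The left side is always at most 1. Hence
$$\mathbb E\|(I-\Gamma)\Sigma\|_{\rm op}=O(\ell^{-1/2}).\tag{3}$$

**Step 2: Bias.** Condition on $\Gamma$. For (1), put $s=r+1$ and $\zeta=1$. For (2), put $s=r$ and $\zeta=e_Y\in\mathbb R^K$. The tensor
$$T=\mathbb E[\zeta\otimes x^{\otimes s}]$$
has entries $M^{-s/2}P_U(a)$ or $M^{-s/2}J_U(y,a)$, respectively.

Let $\Gamma_p$ apply $\Gamma$ to the $p$-th copy of $x$, and let $\bar\Gamma=\Gamma_1\cdots\Gamma_s$. These orthogonal projections commute, so $I-\bar\Gamma\preceq\sum_p(I-\Gamma_p)$.

After reordering modes, $(I-\Gamma_p)T=\mathbb E[u\otimes w]$, where $u=(I-\Gamma)x$ and $w=\zeta\otimes x^{\otimes(s-1)}$ is a unit vector. For each coordinate $w_g$, Cauchy–Schwarz gives
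$$\|\mathbb E[u\,w_g]\|_2^2=\max_{\|z\|_2=1}\big(\mathbb E[\langle z,u\rangle w_g]\big)^2\le\|\mathbb E\,uu^\top\|_{\rm op}\,\mathbb E\,w_g^2.$$
Here $\mathbb E\,uu^\top=(I-\Gamma)\Sigma(I-\Gamma)$. Summing over $g$ and $p$ gives
$$\|T-\bar\Gamma T\|_2^2\le s\,\|(I-\Gamma)\Sigma\|_{\rm op}.\tag{4}$$

**Step 3: Variance.** Associate with calibration item $k$ the tensor
$$Z_k=M^{s/2}\,\zeta^k\otimes e_{(u^k_1,a^k_1)}\otimes\cdots\otimes e_{(u^k_s,a^k_s)}.$$
The $Z_k$ are i.i.d., are independent of $\Gamma$, and have mean $T$. Moreover,
$$\mathbb E\|\bar\Gamma Z_k\|_2^2=\sum_{U,a}P_U(a)\prod_{p=1}^s\Gamma_{(u_p,a_p),(u_p,a_p)}\le(\operatorname{tr}\Gamma)^s=d^s.$$
Put $\hat T=m^{-1}\sum_k\bar\Gamma Z_k$. By (3) and (4),
$$\mathbb E\|\hat T-T\|_2^2\le O(\ell^{-1/2})+d^s/m=O(\ell^{-1/2}).$$
The entries of $M^{s/2}\hat T$ are exactly (1) or (2). The left side therefore equals $\mathbb E\|\hat P_U-P_U\|_2^2$ or $\mathbb E\|\hat J_S-J_S\|_2^2$.

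**Step 4: Labels.** If $\hat y(a)$ maximizes any estimate $J'(\cdot,a)$, then
$$\sum_a\Big(\max_yJ_S(y,a)-J_S(\hat y(a),a)\Big)\le\|J'-J_S\|_1.\tag{5}$$
The expectation of the left side is $\mathcal E$. The arrays have $K^{r+1}$ entries, so Cauchy–Schwarz completes the proof. ∎

### A.2. Proof of Theorem 2

**Roadmap.** We show that admissible laws are stably determined on the panel by their observable marginals. We then show that the true law on a padded panel is usually admissible.

**Lemma 1 (Three views).** *On the set of priors with $\pi_y\ge\tau$ and triples of regular confusion matrices, the map*
$$\Phi(\pi,C_1,C_2,C_3)=\sum_y\pi_y\,C_1e_y\otimes C_2e_y\otimes C_3e_y$$
*is injective and has a Lipschitz inverse.*

*Proof.* By Kruskal (1977), a sum of $K\ge2$ rank-one tensors whose three factor matrices have full column rank determines its terms up to order and scaling. Stochasticity fixes the scaling. The order is fixed because column $y$ has its unique largest entry in row $y$. So $\Phi$ is injective.

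Next suppose that the differential vanishes in a direction $(\dot\pi,\dot C_1,\dot C_2,\dot C_3)$ in which each $\dot C_p$ has zero column sums. The matrices $H_p=C_p^{-1}\dot C_p$ also have zero column sums. Apply $C_1^{-1}\otimes C_2^{-1}\otimes C_3^{-1}$ to the differential. For $z\ne y$, its $(z,y,y)$ entry is $\pi_yH_1(z,y)$. So $H_1$ is diagonal, and hence zero. Likewise $H_2=H_3=0$, and then $\dot\pi=0$.

If the inverse were not Lipschitz, there would be $t_k\ne t_k'$ with $\|\Phi(t_k)-\Phi(t'_k)\|/\|t_k-t'_k\|\to0$. By compactness and injectivity, along a subsequence both sequences have the same limit. A limit of their normalized differences is then a nonzero direction annihilated by the differential, a contradiction. ∎

**Lemma 2 (Local stability).** *Let $Q,Q'$ both be admissible under G, or both under C. Suppose that $\|Q(A_U)-Q'(A_U)\|_1\le\varepsilon$ whenever $|U|=r+1$. Then*
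$$\|Q(Y,A_{[r]})-Q'(Y,A_{[r]})\|_1=O(\varepsilon).$$

*Proof.* Write $\approx$ for equality up to $O(\varepsilon)$. The hypothesis passes to smaller sets $U$ by marginalization.

*Probing.* Let $|U|\le r$. Suppose that $j\notin U$ is regular under $Q$, that $C_j\approx C'_j$, and that
$$Q(A_U,A_j\mid Y)\approx Q(A_U\mid Y)\,C_j,\qquad Q'(A_U,A_j\mid Y)\approx Q'(A_U\mid Y)\,C_j'.$$
View the two laws of $(A_U,Y)$ as matrices $J,J'$ with $K$ columns. Then
$$JC_j^\top\approx Q(A_U,A_j)\approx Q'(A_U,A_j)\approx J'C_j^\top.$$
Since $\sigma_{\min}(C_j)\ge\tau$, we get $J\approx J'$. In this situation we say that $j$ *probes* $U$.

*Case G.* For every $U$ with $|U|\le r$, the sets $B\cup N[U]$ and $B'\cup N'[U]$ each contain fewer than half of the positions. Some position lies outside both.

Choose such a position $j$ for $U=[r]$, then $j_2$ for $U=\{j\}$, then $j_3$ for $U=\{j,j_2\}$. The last choice uses $r\ge2$. Under both laws, these three positions are regular and mutually independent given $Y$. Lemma 1 gives $C_j\approx C'_j$. Hence $j$ probes $[r]$.

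*Case C.* Form a bipartite multigraph with the $Q$-clusters on one side and the $Q'$-clusters on the other. Each position is an edge joining its two clusters. No two vertices cover all edges, because each cluster has fewer than $|V|/2$ positions.

By König's theorem there is a matching of size three. Its three positions, the *anchors*, lie in distinct clusters under both laws. By Lemma 1, $\pi\approx\pi'$, and $C_j\approx C_j'$ for each anchor $j$. Since both priors are at least $\tau$, we may now pass freely between joint laws with $Y$ and conditional laws given $Y$.

We claim that if $F$ is a nonempty subset of one $Q$-cluster $D$ and $|F|\le r$, then
$$Q(A_F\mid Y)\approx Q'(A_F\mid Y).\tag{6}$$
Two anchors $j,k$ lie outside $D$. Their $Q'$-clusters differ, so we may name them so that the $Q'$-cluster $D'$ of $j$ does not contain all of $F$. Put $U=(F\cap D')\cup\{j\}$. Then $|U|\le r$.

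Under both laws, $k$ shares no cluster with any member of $U$. So $k$ probes $U$. Under $Q$, position $j$ is independent of $F\cap D'$ given $Y$. Consequently
$$Q'(A_U\mid Y)\approx Q'(A_{F\cap D'}\mid Y)\,C'_j.$$
Under $Q'$, the reports in $F\setminus D'$ are independent of $A_U$ given $Y$. Multiplying by their conditional law gives
$$Q'(A_F,A_j\mid Y)\approx Q'(A_F\mid Y)\,C'_j.$$
The same factorization is exact under $Q$, because $j\notin D$. Thus $j$ probes $F$, which proves (6). By symmetry, (6) also holds for subsets of one $Q'$-cluster.

Finally, with $D$ and $D'$ ranging over the clusters of $Q$ and $Q'$,
$$Q(A_{[r]}\mid Y)=\prod_DQ(A_{[r]\cap D}\mid Y)\approx\prod_DQ'(A_{[r]\cap D}\mid Y)=\prod_{D,D'}Q'(A_{[r]\cap D\cap D'}\mid Y).$$
The same holds with $Q$ and $Q'$ exchanged. By (6), the two final products agree factor by factor up to $O(\varepsilon)$. ∎

**Step 1: Most repetitions are admissible.** Fix $S$. Call a repetition *good* if the true law on its positions is admissible.

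Under G, join two positions if their annotators are equal or adjacent, and let $B$ consist of the positions holding spammers. Fix $U\subseteq V$ with $|U|\le r$ and condition on its annotators. Each position outside $U\cup[r]$ lies in $B\cup N[U]$ independently, with probability at most $\beta+r\delta<1/2$. By Hoeffding's inequality, $|B\cup N[U]|\ge|V|/2$ has probability at most $e^{-cq}$ for large $q$. There are at most $(r+q+1)^r$ choices of $U$.

Under C, apply the same argument to the cluster of each position, with success probability at most $\delta<1/2$. In either case a sufficiently large constant $q$ makes a repetition good with probability at least $0.9$, for every $S$.

**Step 2: Error of a good repetition.** In repetition $t$, let
$$e_t=\max_{|U|=r+1}\|\hat P_{i(U)}-P_{i(U)}\|_1.$$
When $S$ is random, each $i(U)$ is an $(r+1)$-panel independent of the training data. There are constantly many sets $U$, so Theorem 1 gives $\mathbb Ee_t=O(\ell^{-1/4})$.

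In a good repetition the true law is feasible. The observable marginals of the fitted law are therefore within $2e_t+1/\ell$ of the true ones. By Lemma 2, the record is within $O(e_t+1/\ell)$ of $J_S$.

**Step 3: The median.** By Hoeffding's inequality, at least $3L/4$ repetitions are good, except with probability $e^{-0.045L}\le1/\ell$. On this event, in each entry, at least $L/4$ good records are as far from the truth as the median is. Hence
$$\|\tilde J_S-J_S\|_1\le\frac4L\sum_{t\text{ good}}O(e_t+1/\ell).$$
Off this event, the error is at most $K^{r+1}$. Take expectations and apply (5). ∎

### A.3. Proof of Theorem 3

**Roadmap.** In each case we build two crowds that the aggregator cannot distinguish and whose Bayes rules differ.

**Common notation.** Here and in A.4, $Y$ is uniform. Let $\rho=K+1$. An *ordinary* annotator has competence $1/2$, which means $C(y\mid y)/C(a\mid y)=\rho$ for $a\ne y$. An *expert* has this ratio equal to $\rho^{r-1}$. Both are regular, since $\tau\le1/2$.

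Consider one expert followed by $r-1$ ordinary annotators, all independent given $Y$. At the reports $a^*=(1,2,\dots,2)$, classes 1 and 2 tie. Every other class is less likely by a factor $\rho^{r-1}\ge3$. Put
$$\varphi(a)=\mathbb I[a=1]-\mathbb I[a=2],\qquad\chi(a_1,\dots,a_r)=\prod_p\varphi(a_p).$$
Summing $\chi$ over any one coordinate gives zero.

**Part (a), Step 1: The two crowds.** Take a large constant $N$ with $N-r$ even, and let $M\ge N^2$. Divide the pool into $N$ groups whose sizes differ by at most one. Any $g$ groups contain at most $(g+1)M/N$ annotators. Members of a group always give identical reports.

Call the first $r$ groups $R_1,\dots,R_r$, and divide the other groups equally into side 0 and side 1. Write $a,b_0,b_1$ for the corresponding vectors of group reports. Under a base law $P^\circ$, the groups are independent given $Y$, group $R_1$ consists of experts, and the others are ordinary.

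Let $y\mapsto\bar y$ exchange 1 and 2 and fix the other classes. For $w\in\{0,1\}$ define
$$Q_w(a,b_0,b_1\mid y)=P^\circ(b_{1-w}\mid y)\Big[P^\circ(a,b_w\mid y)+(-1)^w\alpha\,\varphi(y)\chi(a)\,P^\circ(b_w\mid\bar y)\Big].$$
For a small constant $\alpha>0$, these are probability laws. Summing out any one $R_p$ restores the base law, so every annotator is regular.

After averaging over $y$, the perturbation equals
$$\frac\alpha K\,\chi(a)\big[P^\circ(b_0\mid2)P^\circ(b_1\mid1)-P^\circ(b_0\mid1)P^\circ(b_1\mid2)\big]$$
for both values of $w$. The two crowds thus have the same law of reports.

**Step 2: Assumption G.** For $Q_w$, make each group a clique, and make $R_1\cup\dots\cup R_r$ a clique. Put up to $\max(0,\lfloor\beta N\rfloor-1)$ groups of side $w$ into $B$ and join them to $R_1$. Join each remaining group of side $w$ to one $R_p$, with at most $\lfloor\delta N\rfloor-r-1$ such groups for each $p$. This is possible for large $N$, because $\beta+r\delta>1/2$ and a side has fewer than $N/2$ groups. The size bounds in G then hold.

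To check that this is a dependency graph, let $U,U'$ be disjoint and nonadjacent. They meet different groups. If their union misses some $R_p$, their joint law is the base law, so they are independent given $Y$. Otherwise one of them, say $U$, meets every $R_p$, because these groups form a clique. Then $U'$ lies in side $1-w$, which under $Q_w$ is independent of everything else given $Y$.

**Step 3: Excess error.** With probability at least $(2N)^{-r}$, the fresh panel lies in $R_1\times\dots\times R_r$. For such a panel,
$$J^w_S(y,a^*)=P^\circ(y,a^*)+(-1)^w\alpha\,\varphi(y)\chi(a^*)/K.\tag{7}$$
Let $p^*=P^\circ(1,a^*)=P^\circ(2,a^*)$. The maximum of (7) over $y$ is $p^*+\alpha/K$ in both crowds. Every answer $z$ satisfies $J_S^0(z,a^*)+J_S^1(z,a^*)\le2p^*$. The aggregator's answer has the same distribution in the two crowds, so their excess errors sum to at least $2\alpha(2N)^{-r}/K$.

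**Part (b).** Use two conditionally independent groups of size $M/2$, with identical reports inside each group. Give them competences $(1/2,3/4)$ in one crowd and $(3/4,1/2)$ in the other. The law of the reports depends only on the product of the competences, so it is the same in both.

A panel meets both groups with probability at least $1/2$, and the groups disagree with constant probability. The Bayes rule then follows the more competent group, with a constant margin over every other answer. That group differs between the two crowds, so their excess errors sum to at least a positive constant.

**Part (c).** Use the groups of part (a), with $\delta N\ge r+1$, and set
$$Q_w(a,b_0,b_1\mid y)=\big[P^\circ(a\mid y)+(-1)^w\alpha\,\varphi(y)\chi(a)\big]P^\circ(b_0,b_1\mid y).$$
Assumption C$(\delta)$ holds, with $R_1\cup\dots\cup R_r$ as one cluster and each other group as its own cluster.

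If an $r$-tuple misses some $R_p$, the perturbation sums out. Otherwise the tuple contains no one from either side, and the perturbation vanishes on averaging over $y$. So all laws $P_U$ of $r$-tuples agree. Equation (7) still holds, and Step 3 applies. ∎

### A.4. Proof of Theorem 4

**Roadmap.** Each of many experts depends on $k\asymp\sqrt\ell$ shared sources, with unknown signs. No sign can be learned reliably, and each sign breaks a tie by about $k^{-1/2}$. This is Assouad's method.

**Step 1: Construction.** We may assume $\delta\le1/2$. Let $k=\lceil c_0\sqrt\ell\,\rceil$ for a large constant $c_0$. Take $\lfloor\delta M/2\rfloor$ experts and, for each $t\in[k]$, take $\lfloor\delta M/(2k)\rfloor$ ordinary annotators called *followers of $t$*. The remaining annotators are ordinary *outsiders*. For large $M$, there are at least $\delta M/4$ experts, $\delta M/4$ followers and $M/2$ outsiders.

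The unknown parameter is a sign vector $z_v\in\{\pm1\}^k$ for each expert $v$. Each item has a hidden uniform $\xi\in\{\pm1\}^k$, independent of $Y$. Put
$$h_i(\xi)=\begin{cases}\sin\big(\langle z_i,\xi\rangle/\sqrt k\big)&\text{if $i$ is an expert},\\ \xi_t&\text{if $i$ follows $t$},\\ 0&\text{if $i$ is an outsider.}\end{cases}$$
Let $\kappa$ be half the smallest entry of the ordinary and expert confusion matrices. Given $(Y,\xi)$, the reports are independent, with
$$\mathbb P(A_i=a\mid Y=y,\xi)=C_i(a\mid y)+\kappa\,\mathbb I[y=1]\,\varphi(a)\,h_i(\xi).\tag{8}$$
Each $h_i$ has mean zero, so the confusion matrices are the stated $C_i$. Assumption C$(\delta)$ holds, with the experts and followers as one cluster and the outsiders as singletons.

**Step 2: One sign is hard to learn.** Put $s=r+1$ and flip one sign $z_{vt}$. Fix a training panel. The probability of an outcome, consisting of the gold label and the reports of the distinct panel members, is $\mathbb E\Psi(\xi)/K$. Here $\Psi$ is a product of at most $s$ factors (8), so this probability is at least $\kappa^s/K$. There are three cases.

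- The panel does not contain $v$. Then nothing changes.
- The panel contains $v$ and a follower of $t$. This has probability at most $s^2/(Mk)$. The flip changes $\Psi$ by at most $2/\sqrt k$ pointwise.
- The panel contains $v$ but no follower of $t$. This has probability at most $s/M$. Treating $\xi_t$ as a real variable, we have $|\partial^2\Psi/\partial\xi_t^2|\le s^2/k$. The average of $\Psi$ over $\xi_t=\pm1$ is therefore within $s^2/(2k)$ of its value at $\xi_t=0$, which does not involve $z_{vt}$. So the flip changes $\mathbb E\Psi$ by at most $s^2/k$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one item contributes
$$O\Big(\frac1{Mk}\cdot\frac1k+\frac1M\cdot\frac1{k^2}\Big)=O\Big(\frac1{Mk^2}\Big).$$
All $\ell M$ items contribute $O(\ell/k^2)$, which is at most $1/2$ when $c_0$ is large. By Pinsker's inequality, the total variation distance is at most $1/2$. If all signs are drawn uniformly, any guess of $z_{vt}$ from the training data is therefore wrong with probability at least $1/4$.

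**Step 3: One sign matters.** With probability at least $(\delta/4)^2\,4^{-(r-2)}$, the fresh panel consists, in order, of an expert $v$, a follower $u$ of some $t$, and $r-2$ distinct outsiders. For this panel,
$$\mathbb E[h_vh_u]=z_{vt}\,\sin(k^{-1/2})\cos^{k-1}(k^{-1/2})=:z_{vt}\,\gamma_k,\qquad\gamma_k\ge0.4/\sqrt k.$$
By (8), there is a constant $c_1>0$ with
$$J_S(1,a^*)=J_S(2,a^*)-c_1\gamma_k\,z_{vt}.$$
The choice of $\kappa$ gives $J_S(1,a^*)\ge\frac34J_S(2,a^*)$, while every class $y>2$ has $J_S(y,a^*)\le\frac13J_S(2,a^*)$.

Thus the Bayes answer at $a^*$ is 2 if $z_{vt}=1$ and 1 if $z_{vt}=-1$, and every other answer loses at least $c_1\gamma_k$. For fixed $S$, the aggregator's answer at $a^*$ depends only on the training data and its own randomness. By Step 2, it misses the Bayes answer with probability at least $1/4$, on average over the signs.

The average excess error is therefore at least a positive constant times $k^{-1/2}\asymp\ell^{-1/4}$. Some choice of signs attains at least this average. ∎
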